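# Cost-effective Policies for Arbitrary Natural Histories: A Polynomial-Time Approximation Scheme for Irreversible Diseases with a Fixed Number of Stages and Monotone Tests

Claude

*Autonomous unpublished manuscript*

Cost-effective screening policies are usually computed from Partially Observable Markov Decision Process (POMDP) models with a handful of hidden states. Realistic natural histories need many more, and the standard guarantee for grid-based approximation then requires exponentially many grid points. We remove this obstacle for diseases that advance irreversibly through a fixed number of stages, when observations depend on the hidden history only through the current stage and have monotone likelihood ratios. The stage-entry times may have any joint distribution, rewards may depend on all of them, and tests may be arbitrarily weak. For a model of size $N$ with total rewards scaled to $[0,1]$, we construct a fully observable model with $(N/\varepsilon)^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ states that evaluates every policy within additive error $\varepsilon$. This gives a polynomial-time approximation scheme for the whole cost-effectiveness frontier. The exponent is optimal for finite-state controllers up to its logarithmic factor: some two-stage models require $N^{\Omega(\varepsilon^{-2})}$ memory states. Unless P = NP, neither the monotonicity of the tests nor the bound on the number of stages can be dropped.

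*Key words:* partially observable Markov decision process; cost-effectiveness frontier; natural history; approximation scheme; finite-state controller

## 1. Introduction

A screening program must balance Quality-Adjusted Life Expectancy (QALE) against cost. The exchange rate between the two, the willingness to pay (WTP), is contested. Mohammadi et al. (2024) therefore propose computing a menu of policies that maximize net monetary benefit (NMB) across WTP values. When tests are inaccurate, their method replaces the POMDP by a Markov decision process (MDP) on a grid of beliefs and traces the frontier of that MDP.

Their hearing loss model is small enough for this approach because it has three hidden states, one for each undetected stage. Such a model assumes that the disease has no memory. The chance of progression cannot depend on the time spent in a stage, and a patient who passed quickly through one stage is no more likely to pass quickly through the next. Nor can the benefit of treatment depend on how long the disease went unnoticed. Representing these effects puts the stage-entry times into the hidden state. The dimension of the belief space then grows with the horizon, and an accurate regular grid grows exponentially.

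We ask whether memoryless progression is needed for efficient computation with a performance guarantee. For a fixed number of irreversible stages and monotone tests, it is not. Under any natural history, the frontier can be computed to any fixed additive accuracy in polynomial time. We also determine, up to a logarithmic factor in the exponent, how much memory a near-optimal policy needs in the worst case.

## 2. Literature Review

POMDPs with a few hidden states have been applied to breast cancer (Ayer et al. 2012), prostate cancer (Zhang et al. 2012), and hearing loss (Mohammadi et al. 2024). General sojourn times appear in specific inspection models, such as those of Özekici and Pliska (1991) and Zelen (1993). Monotone likelihood ratios are a classical assumption for structural results (Lovejoy 1987).

General finite-horizon POMDPs are PSPACE-hard and resist approximation (Papadimitriou and Tsitsiklis 1987, Lusena et al. 2001). Regular grids (Lovejoy 1991) are efficient when the number of hidden states is fixed. Hsu et al. (2007) bound planning time by covering numbers of the reachable beliefs, at a resolution that becomes finer with the effective horizon. Subramanian et al. (2022) bound the loss from planning with a given approximate summary of the history.

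For many hidden states, the closest guarantees are quasi-polynomial. Golowich et al. (2023) assume that observations distinguish all beliefs, and Dobson et al. (2026) treat decodable models. Neither condition holds here, because many histories share a stage and the entry times generally remain uncertain forever. We know of no earlier polynomial-time approximation scheme for the class studied below.

Our construction borrows several ideas. Tracking a log-likelihood ratio against its earlier lows comes from Page (1954). Windows of logarithmic length are used in change detection (Lai 1998), and pruning candidate change points is used in filtering (Fearnhead and Liu 2007). The change of measure is the reference probability method (Elliott et al. 1995). Combining these ideas leads to a quasi-polynomial summary. The additional step that makes it polynomial is given in Section 5.3.

## 3. Contributions

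Our main result, Theorem 1, constructs one MDP of polynomial size that approximates the performance of every policy. Like the grid approximation of Mohammadi et al. (2024), it serves all WTP values and constraints at once. Unlike a regular grid, it remains polynomial when the hidden state contains the complete disease history. The key is to store each relevant time relative to the current posterior, at an amortized cost in bits that does not grow with the horizon.

Theorem 2 gives an unconditional lower bound on controller size that matches the exponent up to a factor $\log(1/\varepsilon)$. Proposition 1 shows that the two main assumptions are needed and that, unless P = NP, no algorithm is also polynomial in $1/\varepsilon$.

## 4. Model Formulation

Fix an integer $g\ge1$. A model of size $N\geq2$ has the following components.

- **Natural History:** The disease has stages $0,\dots,g$ and advances along an observed clock, such as age or cumulative drug exposure. Its hidden history is a vector of integer entry times $0\le\theta_1\le\dots\le\theta_g\le N$. The vector $\theta$ has an arbitrary distribution $\mu$ with support $\Theta$. The stage at clock value $k$ is $|\{j:\theta_j\le k\}|$.
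- **Observed States:** At most $N$ observed states form an acyclic graph, so the decision epoch is part of the state. State $s$ has clock value $k(s)<N$. The clock starts at zero and rises by zero or one at each transition.
- **Actions and Observations:** Each non-terminal state has at most $N$ actions. After action $a$ in state $s$, the next observed state has distribution $p_i(\cdot|s,a)$, where $i$ is the stage at clock $k(s)$. Test results are recorded in this transition.
- **Rewards:** There are $m$ nonnegative, unobserved reward streams, such as QALE and cost, given by vectors $r(s,a,\theta)$. Each stream is scaled to total at most one along every path of the graph, for every $\theta$.

ASSUMPTION 1. *For each $(s,a)$, the successors are listed in an order such that $p_i(o|s,a)\,p_j(o'|s,a)\ge p_i(o'|s,a)\,p_j(o|s,a)$ whenever $i<j$ and $o<o'$.*

For a binary test, this says that positive results become no less likely as the disease advances. The assumption also holds for an exact staging test and for an event unrelated to the stage. When $g=1$, a suitable order always exists.

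A policy $\pi$ assigns a possibly random action to each observed path. We write $\mathcal R(\pi)\in[0,1]^m$ for its vector of expected total rewards. A *controller with $Q$ states* is a policy that keeps one of $Q$ memory values. It acts on its memory and the observed state and updates its memory after each transition, possibly at random. Inputs to algorithms are rational and listed explicitly.

The hearing loss model of Mohammadi et al. (2024) fits this description with $g=3$. Its clock counts pulmonary exacerbations. Each quarter splits into steps for exacerbation, death, onset of profound loss, mobile audiometry, formal audiometry, and self-detection, and each step satisfies Assumption 1. Actions may influence the clock, so a choice between an ototoxic drug and one that spares hearing is also covered.

The model also includes any finite Markov chain indexed by the clock whose states carry a nondecreasing stage label, provided observations depend only on that label. Given $\theta$, observations carry no further information about the chain. We may therefore replace rewards by their conditional expectations given $\theta$. For fixed $g$, these expectations and $\mu$ are computable in polynomial time by forward and backward recursions.

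## 5. Solution Methodology

THEOREM 1. *For every $g$ there is a constant $C_g$ with the following property. Given a model satisfying Assumption 1 and $\varepsilon\in(0,1/2)$, we can construct a finite MDP with at most*
$$Q=(N/\varepsilon)^{C_g\varepsilon^{-2}\log(1/\varepsilon)}$$
*states, in time polynomial in $Q$ and the input length. Its state is a summary of the observed path that is updated deterministically and contains the current observed state. Its reward vectors satisfy*
$$\|\mathcal R(\pi)-\hat{\mathcal R}(\pi)\|_\infty\le\varepsilon\quad\text{for every policy }\pi.$$

COROLLARY 1. *Under Assumption 1, for fixed $g$ and $\varepsilon$, the following can be computed in polynomial time.*

*(a) A menu of $O(1/\varepsilon)$ deterministic controllers such that, for every WTP $\lambda\ge0$, one of them has NMB within $3\varepsilon(1+\lambda)$ of the optimum. Here NMB is $\lambda q-c$, with QALE $q$ and cost $c$ in scaled units.*

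*(b) For any feasible problem with a linear objective and linear constraints on $\mathcal R(\pi)$, each with coefficient vector of $\ell_1$ norm at most one, a controller that loses at most $2\varepsilon$ in the objective and violates each constraint by at most $2\varepsilon$.*

The rest of this section describes the construction. All proofs are in Appendix B. Set
$$h=\lceil23g^2/\varepsilon\rceil,\qquad \delta=\ln(1+1/h)\in[1/(2h),\,1/h].$$
Let $H$ be the least multiple of $\delta$ with $e^H\ge Nh$. Let $B$ be an integer between $320H/\delta^2$ and twice that number. Thus $B=O(h^2\log(Nh))$.

### 5.1. The Likelihood

We first remove zero probabilities. Number the successors of each $(s,a)$ consecutively. Pass the outcome $o$ through the channel $K(o,o')\propto\eta^{|o-o'|}$, where $\eta=1/(8hN)$. This kernel is totally positive of order two, so the Cauchy–Binet formula shows that Assumption 1 is preserved (Karlin 1968).

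The channel changes an outcome with probability at most $4\eta$. Hence, it changes each coordinate of $\mathcal R(\pi)$ by at most $1/(2h)$. Every listed successor now has probability at least $\eta^N/2$. We work with this smoothed model for the rest of the construction.

For $j=1,\dots,g$, define
$$\Lambda_j(t)=\sum_{u<t}\ln\frac{p_j(s_{u+1}|s_u,a_u)}{p_{j-1}(s_{u+1}|s_u,a_u)}.$$
Square brackets denote the value on first arrival at a clock value, as in $\Lambda_j[k]$. Write $k_t=k(s_t)$ and $x\wedge y=\min(x,y)$. Telescoping over stages gives the likelihood of $\theta$:
$$L_t(\theta)=\prod_{u<t}p_0(s_{u+1}|s_u,a_u)\cdot\exp\Big(\sum_{j:\theta_j\le k_t}\big(\Lambda_j(t)-\Lambda_j[\theta_j]\big)\Big).\tag{1}$$
Let $\bar\Lambda_j$ be obtained by rounding each increment of $\Lambda_j$ down to a multiple of $\ln(1+1/(16hN))$. Then $0\le\Lambda_j-\bar\Lambda_j\le\delta/8$, and $\bar\Lambda_j$ takes $(Nh)^{O(1)}$ values. The current value is therefore cheap to store. The difficulty is that Eq. 1 also involves the past values $\Lambda_j[\theta_j]$.

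### 5.2. Levels, Epochs, and Windows

For each $j$, we make the following definitions.

- **Levels:** Set $\ell_j[0]=0$. If $|\bar\Lambda_j[k]-\ell_j[k-1]|\le\delta$, set $\ell_j[k]=\ell_j[k-1]$. Otherwise, let $\ell_j[k]$ be a multiple of $\delta$ nearest to $\bar\Lambda_j[k]$, and call $k$ a *$j$-cut*. Zero also counts as a cut. We have
$$|\ell_j[k]-\Lambda_j[k]|\le9\delta/8\ \text{ always},\qquad |\ell_j[k]-\Lambda_j[k]|\le5\delta/8\ \text{ at cuts}.\tag{2}$$
- **Epochs:** The first $j$-epoch starts at zero. If an epoch starts at $c$, the next starts at the first $k>c$ with $\ell_j[k]\le\ell_j[c]-H$. The two most recent $j$-epochs are *live*.
- **Windows:** The window of an epoch consists of its clock values up to which the total variation of $\ell_j$, measured from the start of the epoch, is at most $B\delta$. A window is an initial interval of its epoch and contains at most $B$ cuts after its start.

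LEMMA 1. *Under any policy, with probability at least $1-2g/h$, the following holds at all times $t$ and for all $j$: the value $\theta_j\wedge k_t$ lies in the window of a live $j$-epoch.*

Storing the live windows exactly would now suffice for accuracy. However, it takes $\log N$ bits for each of about $\log N$ cuts, which gives only a quasi-polynomial bound.

### 5.3. Storing Cuts Relative to the Posterior

We store a cut only as an interval of small posterior mass and delete the histories that enter the relevant stage within that interval. This creates a dependency: the code for a cut refers to a posterior that involves earlier cuts, and some of those will be forgotten. We resolve it by keeping a separate record for each combination of live epochs.

A *label* is a tuple $e=(e_1,\dots,e_j)$, where $0\le j\le g$ and $e_i$ is a live $i$-epoch. Its *cell* at clock $k$ is
$$C_e(k)=\{\theta\in\Theta:\ \theta_i\wedge k\text{ lies in the window of }e_i\text{ for all }i\le j\}.$$
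There are fewer than $2^{g+1}$ labels at any time. Cells of distinct labels of equal length are disjoint, and the cell of an existing label can only shrink.

Each label has a *record*. It consists of a function of the form
$$w_e(\theta)=\mathbb 1[\theta\in D_e]\exp\Big(-\sum_{i\le j}\ell_i[\theta_i\wedge k]\Big),\qquad D_e\subset C_e(k),\tag{3}$$
together with a clock value $c_{e,i}$ and a tolerance $\tau_{e,i}$ for each $i\le j$. Let $\tau_0$ be the largest power of two not exceeding $1/(hN)$. Initially $w_e\equiv1$, $c_{e,i}=0$, and $\tau_{e,i}=\tau_0$. The empty label always has $w\equiv1$.

---

**Algorithm 1: Record Update on Arrival at Clock $k\ge1$**

**Data:** The records at clock $k-1$, and the levels and epochs at clock $k$.

**Result:** The records at clock $k$.

Discard every record that involves an epoch that is no longer live. For each remaining nonempty label $e$, perform Steps 1 and 2.

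1. **Close.** For each $i$ such that $k$ is the first clock value past the window of $e_i$, set $w_e$ to zero on $\{\theta_i\ge k\}$.

2. **Reweight.** Let $I$ be the set of $i$ such that $k$ is an $i$-cut in the window of $e_i$. Skip this step if $I$ is empty or $w_e\equiv0$. Set
$$\Delta_i=\ell_i[k]-\ell_i[k-1],\qquad V=\sum_{i\in I}|\Delta_i|,\qquad w^*=w_e\exp\Big(-\sum_{i\in I}\Delta_i\mathbb 1[\theta_i\ge k]\Big).$$
Let $b$ and $b^*$ be the probability distributions proportional to $\mu w_e$ and $\mu w^*$. For each $i\in I$:
   - Set $\nu=b^*(c_{e,i}\le\theta_i<k)$.
   - Let $\tau$ be the least power of two that is at least $\max(\nu/h,\ \tau_{e,i}/2)$.
   - For integers $0\le x\le N$, set $n(x)=\big\lfloor e^V\big(b(\theta_i<x)-b(\theta_i<c_{e,i})\big)/\tau\big\rfloor$.
   - Let $[k_i^-,k_i^+]$ be the interval on which $n(x)=n(k)$.
   - Set $c_{e,i}\leftarrow k$ and $\tau_{e,i}\leftarrow\tau$.

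   Set $w_e\leftarrow w^*$. Then *delete*, by setting $w_e$ to zero, every history with $k_i^-\le\theta_i<k_i^+$ for some $i\in I$.

For each new label $e=(e_1,\dots,e_j)$, perform Step 3.

3. **Open.** Let $i$ be the least index whose epoch starts at $k$. Call $e'=(e_1,\dots,e_{i-1})$ the *parent* of $e$. If $k$ lies in the windows of all of $e_i,\dots,e_j$, set
$$w_e=w_{e'}\,\mathbb 1[\theta_i\ge k]\,\exp(-\ell_i[k]-\dots-\ell_j[k]).$$
Otherwise, set $w_e\equiv0$. Initialize the record's clock values to $k$ and its tolerances to $\tau_0$.

---

The update preserves Eq. 3. For Step 3, this uses the fact that $\theta_i\ge k$ implies $\theta_{i+1},\dots,\theta_g\ge k$. We call $\theta$ *retained* if it belongs to $D_e$ for some label $e$ of length $g$.

LEMMA 2. *Under any policy, the true history is retained at all times with probability at least $1-20g^2/h$.*

The *summary* consists of the observed state, all records, and the following data for each $j$:

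- the current values of $\bar\Lambda_j$ and $\ell_j$;
- the start and starting level of each live epoch;
- the variation accumulated in each live epoch, capped at $(B+1)\delta$.

The summary, the action, and the next observed state determine the next summary.

LEMMA 3. *The number of reachable summaries is at most $(Nh)^{O_g(h^2\log h)}$.*

### 5.4. The Approximating MDP

A summary $z$ at time $t$ determines the function
$$f_z(\theta)=\sum_{|e|=g}w_e(\theta)\cdot\exp\Big(\sum_{j:\theta_j\le k_t}\bar\Lambda_j(t)+\sum_{j:\theta_j>k_t}\ell_j[k_t]\Big).\tag{4}$$
The MDP of Theorem 1 has the reachable summaries as its states. It draws the next observed state from $p_0(\cdot|s,a)$ and pays
$$\hat r(z,a)=\sum_{\theta\in\Theta}\mu(\theta)f_z(\theta)\,r(s,a,\theta).$$
In words, it simulates a patient who stays in stage zero and corrects the rewards by approximate likelihood ratios.

## 6. Limits of Approximation

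The factor $\varepsilon^{-2}$ in the exponent is necessary.

THEOREM 2. *There is an absolute constant $c>0$ such that, for every sufficiently small $\varepsilon$ and infinitely many $N$, some model of size $N$ with $g=1$ and one reward stream has the following property. Every controller, randomized or not, whose value is within $\varepsilon$ of the maximum has at least $N^{c/\varepsilon^2}$ states.*

Mohammadi et al. (2024) execute a grid policy by sampling the next grid point from the interpolation weights. This is a randomized controller. Theorem 2 therefore applies to that procedure for every choice of grid and interpolation rule. It does not apply to policies that store the exact belief.

PROPOSITION 1. *Suppose P $\neq$ NP, and consider computing the maximum expected reward within additive error $\varepsilon$.*

*(a) Without Assumption 1, there is a fixed $\varepsilon>0$ for which no polynomial-time algorithm exists, even when $g=4$.*

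*(b) The same holds under Assumption 1 when $g$ is part of the input.*

*(c) Under Assumption 1 with $g=2$, no algorithm runs in time polynomial in both the input length and $1/\varepsilon$.*

## 7. Discussion and Conclusion

A fixed number of irreversible stages and monotone tests are enough to approximate the cost-effectiveness frontier in polynomial time. Correlated sojourn times, latent heterogeneity, and benefits that depend on the entire disease history can all be included. The resulting model is an ordinary finite MDP, so linear programming methods for tracing frontiers apply to it directly.

The result has limitations. The error is additive relative to the range of each reward stream. The polynomial has high degree, and our bound on $C_g$ is exponential in $g$, so the construction is not a practical solver in its present form. Actions may affect progression only through the observed clock, and other treatment effects must enter through observed transitions or rewards. We leave open whether the factor $\log(1/\varepsilon)$ in the exponent can be removed and whether $C_g$ can be made polynomial in $g$.

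## References

Alimonti P, Kann V (2000) Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237:123–134.

Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. *Journal of the ACM* 45(3):501–555.

Ayer T, Alagoz O, Stout NK (2012) A POMDP approach to personalize mammography screening decisions. *Operations Research* 60(5):1019–1034.

Dobson O, Jog V, Shiu CHM (2026) Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778.

Elliott RJ, Aggoun L, Moore JB (1995) *Hidden Markov Models: Estimation and Control* (Springer).

Fearnhead P, Liu Z (2007) On-line inference for multiple changepoint problems. *Journal of the Royal Statistical Society B* 69(4):589–605.

Golowich N, Moitra A, Rohatgi D (2023) Planning and learning in partially observable systems via filter stability. *Proceedings of the 55th ACM Symposium on Theory of Computing*.

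Hsu D, Lee WS, Rong N (2007) What makes some POMDP problems easy to approximate? *Advances in Neural Information Processing Systems* 20.

Karlin S (1968) *Total Positivity* (Stanford University Press).

Lai TL (1998) Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Transactions on Information Theory* 44(7):2917–2929.

Lovejoy WS (1987) Some monotonicity results for partially observed Markov decision processes. *Operations Research* 35(5):736–743.

Lovejoy WS (1991) Computationally feasible bounds for partially observed Markov decision processes. *Operations Research* 39(1):162–175.

Lusena C, Goldsmith J, Mundhenk M (2001) Nonapproximability results for partially observable Markov decision processes. *Journal of Artificial Intelligence Research* 14:83–103.

Mohammadi N, Skandari MR, Shah A (2024) Efficient discovery of cost-effective policies in sequential, medical decision-making problems. Working paper, Imperial College London.

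Özekici S, Pliska SR (1991) Optimal scheduling of inspections: A delayed Markov model with false positives and negatives. *Operations Research* 39(2):261–273.

Page ES (1954) Continuous inspection schemes. *Biometrika* 41:100–115.

Papadimitriou CH, Tsitsiklis JN (1987) The complexity of Markov decision processes. *Mathematics of Operations Research* 12(3):441–450.

Subramanian J, Sinha A, Seraj R, Mahajan A (2022) Approximate information state for approximate planning and reinforcement learning in partially observed systems. *Journal of Machine Learning Research* 23(12):1–83.

Zelen M (1993) Optimal scheduling of examinations for the early detection of disease. *Biometrika* 80(2):279–293.

Zhang J, Denton BT, Balasubramanian H, Shah ND, Inman BA (2012) Optimization of prostate biopsy referral decisions. *Manufacturing & Service Operations Management* 14(4):529–547.

## Appendix A. Table of Notations

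| Symbol | Description |
|---|---|
| $g$, $N$ | Highest stage and model size |
| $\theta$, $\mu$ | Stage-entry times and their distribution |
| $k_t$ | Clock value at time $t$ |
| $\Lambda_j$, $\bar\Lambda_j$, $\ell_j$ | Log-likelihood ratio, its fine rounding, and its level |
| $h$, $\delta$ | Precision parameter and level spacing |
| $H$, $B$ | Epoch depth and window budget |
| $C_e$, $D_e$, $w_e$ | Cell, surviving histories, and weights of label $e$ |

## Appendix B. Proofs

### B.1 Approximation Results

We use Ville's inequality: a nonnegative supermartingale that starts at one ever reaches $x>0$ with probability at most $1/x$.

**Proof of Lemma 1:** Condition on $\theta$ and fix $j$. By Assumption 1, the ratio $p_j/p_{j-1}$ is nondecreasing in the outcome, and $p_i$ increases stochastically with $i$. Therefore,
$$\sum_op_i(o)\frac{p_j(o)}{p_{j-1}(o)}\le1\quad(i<j),\qquad \sum_op_i(o)\frac{p_{j-1}(o)}{p_j(o)}\le1\quad(i\ge j).$$
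Thus $e^{\Lambda_j}$ is a supermartingale until the clock reaches $\theta_j$, and $e^{-\Lambda_j}$ is one afterward.

*No window is exhausted by clock $\theta_j$.* Let $d$ and $\Delta$ be the changes in $\Lambda_j$ and $\ell_j$ between consecutive cuts. The change in $\bar\Lambda_j$ exceeds $\delta/2$ in absolute value, so $|d|\ge3\delta/8$. By Eq. 2, $|\Delta|\le|d|+5\delta/4\le5|d|$. The function $(\ln\cosh x)/x$ increases for $x>0$, and $\ln\cosh x\ge x^2/3$ on $[0,1]$. Hence,
$$\ln\frac{1+e^d}{2}=\frac d2+\ln\cosh\frac d2\ \ge\ \frac d2+\frac{\delta|d|}{32}\ \ge\ \frac d2+\frac{\delta|\Delta|}{160}.\tag{5}$$

From any cut $c\le\theta_j$, form the product of the factors $(1+e^d)/2$ over the subsequent intervals between cuts. Include the unfinished interval, with its current increment of $\Lambda_j$. This product starts at one and is a supermartingale until the clock reaches $\theta_j$. There are at most $N$ possible values of $c$. So, except with probability $Ne^{-H}\le1/h$, all these products stay below $e^H$.

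On that event, let $c$ start an epoch, and let $c'\le\theta_j$ be a cut in the same epoch. Then
$$\Lambda_j[c']-\Lambda_j[c]\ge-H-5\delta/4\ge-2H.$$
Summing Eq. 5 from $c$ to $c'$ gives $\sum|\Delta|\le320H/\delta\le B\delta$. Thus every reached clock value $k\le\theta_j$ lies in the window of its epoch.

*The epoch containing $\theta_j$ stays live.* Suppose that this epoch starts at $c$ and that the second epoch after it starts at $k$. Then
$$\ell_j[k]\le\ell_j[c]-2H<\ell_j[\theta_j]-H.$$
By Eq. 2, $\Lambda_j[k]-\Lambda_j[\theta_j]\le-H+2\delta$. Ville's inequality bounds the probability of this event by $e^{-H+2\delta}\le1/h$.

A union bound over both events and all $j$ completes the proof. ■

**Proof of Lemma 2:** Fix a policy. Let $\mathbb P^j$ be the law of the process in which $\theta\sim\mu$ but transitions use the stage capped at $j$. The actual law is $\mathbb P^g$.

*Step 1: deletions by records of length $j$ are unlikely under $\mathbb P^j$.* Under this law, the posterior on arrival at clock $k$ is proportional to
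$$\mu(\theta)\exp\Big(-\sum_{i\le j}\Lambda_i[\theta_i\wedge k]\Big).$$
Consider a Reweight step of a record of length $j$. Let $\mathcal F$ be the observed history, and let $D$ be the support of $w^*$, which $\mathcal F$ determines. By Eqs. 2 and 3, the posterior conditioned on $D$ and the distribution $b^*$ differ pointwise by a factor of at most $e^{9g\delta/4}\le2$. Also, $b$ and $b^*$ differ pointwise by a factor of at most $e^V$.

Fix $i\in I$, and let $c$ be the value of $c_{e,i}$ before the step. The interval deleted for $i$ has $b$-mass less than $\tau e^{-V}$, and hence $b^*$-mass less than $\tau$. Consequently,
$$\mathbb P^j(\theta\in D,\ k_i^-\le\theta_i<k_i^+\mid\mathcal F)\le2\tau\,\mathbb P^j(\theta\in D\mid\mathcal F),\tag{6}$$
$$\nu\,\mathbb P^j(\theta\in D\mid\mathcal F)\le2\,\mathbb P^j(\theta\in D,\ c\le\theta_i<k\mid\mathcal F).\tag{7}$$

In the following sums, $i$ and $j$ are fixed, and we sum over all Reweight steps that involve $i$ in records of length $j$.

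At most one such step has both $\theta\in D$ and $c\le\theta_i<k$. Indeed, its record exists at clock $\theta_i$, and its cell then contains $\theta$. Disjointness of cells determines the record, and the intervals $[c,k)$ of one record are disjoint. Eq. 7 therefore gives
$$\mathbb E^j\sum\nu\,\mathbb 1[\theta\in D]\le2.$$

Within one record, the steps with $\theta\in D$ form an initial segment. Successive tolerances satisfy $\tau\le2\nu/h+\tau_{\rm old}/2$. Over any initial segment, this implies $\sum\tau\le(4/h)\sum\nu+\tau_0$.

At most $N$ records of length $j$ ever contain $\theta$. To see this, note that each contains $\theta$ when it opens, so no two open at the same clock value. It follows that
$$\mathbb E^j\sum\tau\,\mathbb 1[\theta\in D]\le8/h+N\tau_0\le9/h.$$
By Eq. 6 and a sum over $i\le j$, the $\mathbb P^j$-probability that any record of length $j$ deletes $\theta$ is at most $18j/h$.

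*Step 2: transfer to the actual law.* Set $\theta_{g+1}=\infty$. Let $E_j$ be the event that a record of length $j$ deletes $\theta$ at a clock value $k\le\theta_{j+1}$. Every transition before arrival at $\theta_{j+1}$ occurs in a stage at most $j$. Thus
$$\mathbb P^g(E_j)=\mathbb P^j(E_j)\le18j/h.$$

Suppose that the event of Lemma 1 holds but $\theta$ is not retained at some time. Then $\theta\in C_e\setminus D_e$ for a label $e$ of length $g$. Close steps remove only histories that leave the cell. So either this record deleted $\theta$, which implies $E_g$, or $\theta$ was already in $C_e\setminus D_e$ when the record opened.

In the latter case, let $k$ be the opening clock value and $e'$ the parent, of length $j<g$. At clock $k$, we have $\theta\in C_{e'}\setminus D_{e'}$ and $\theta_{j+1}\ge k$. Either the parent deleted $\theta$ by then, which implies $E_j$, or we can repeat the argument with its own parent. The empty label omits no history, so some $E_j$ occurs.

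The total failure probability is at most $2g/h+9g(g+1)/h\le20g^2/h$. ■

**Proof of Lemma 3:** Apart from the functions $w_e$, a summary contains $O_g(1)$ numbers, each with $(Nh)^{O(1)}$ possible values. It suffices to show that each $w_e$ has $\exp(O_g(B\log h))$ possible values.

Trace $e$ back through its parents to the empty label. This expresses $w_e$ as the result of a sequence of operations on the constant function one. All labels in this chain are prefixes of $e$. Each cut in the window of $e_i$ is processed at most once in the sequence, and so is the end of that window. The sequence thus has at most $g$ Open steps, $g$ truncations by Close steps, and $gB$ Reweight steps.

We encode the sequence by the following data.

1. *The order of operations and the sets $I$.* There are $\exp(O_g(B))$ possibilities.
2. *The exact parameters of the Open and Close steps.* There are $(Nh)^{O_g(1)}$ possibilities.
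3. *The changes $\Delta_i$.* For each $i$, the numbers $\Delta_i/\delta$ are nonzero integers whose absolute values total at most $B$. There are at most $3^{gB}$ possibilities. In particular, $\sum V\le gB\delta$.
4. *The tolerances.* Fix a record and an index $i$, and write its tolerances as $2^{-x_0},2^{-x_1},\dots$. We have $x_0\le\log_2(2hN)\le B$ and $0\le x_u\le x_{u-1}+1$. The numbers $x_{u-1}+1-x_u$ are therefore nonnegative integers. There are at most $B$ of them, and they total at most $2B$. This gives at most $2^{3B}$ possibilities for each of at most $g^2$ sequences.
5. *The integers $n(k)$.* Since $b(c\le\theta_i<k)\le e^V\nu$ and $\tau\ge\nu/h$, each lies between $0$ and $he^{2V}$. Given item 3, there are at most $(2h)^{gB}e^{2g^2B\delta}$ possibilities.

It remains to check that these data determine the result of a Reweight step without its clock value $k$. Assume inductively that the current function and the earlier deleted intervals have been decoded. The current function determines $b$.

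The value $c=c_{e,i}$ is either the known opening clock value or a cut in a decoded interval $[c^-,c^+]$. In the second case, no surviving history has $c^-\le\theta_i<c^+$, so $b(\theta_i<c)=b(\theta_i<c^+)$. In both cases the function $n(\cdot)$ is known, and the encoded integer determines $[k_i^-,k_i^+]$.

For every history that survives the step, $\theta_i\ge k$ is equivalent to $\theta_i\ge k_i^+$. The new function is therefore determined. Multiplying the five counts and using $B=O(h^2\log(Nh))$ proves the lemma. ■

**Proof of Theorem 1:** Define
$$\kappa_t(\theta)=\frac{f_{z_t}(\theta)\prod_{u<t}p_0(s_{u+1}|s_u,a_u)}{L_t(\theta)}.$$
If $\theta$ is not retained, then $\kappa_t(\theta)=0$. If it is retained, Eqs. 3 and 4 give
$$f_{z_t}(\theta)=\exp\Big(\sum_{j:\theta_j\le k_t}\big(\bar\Lambda_j(t)-\ell_j[\theta_j]\big)\Big).$$
In that case, Eqs. 1 and 2 give $|\ln\kappa_t(\theta)|\le5g\delta/4$, and hence $|1-\kappa_t(\theta)|\le2g/h$.

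Summing over observed paths shows that, for every policy,
$$\hat{\mathcal R}(\pi)=\mathbb E^\pi\sum_t\kappa_t(\theta)\,r(s_t,a_t,\theta),$$
where the expectation is in the smoothed model. Each reward stream is nonnegative and totals at most one. Its error relative to the smoothed model is therefore at most $\mathbb E^\pi\max_t|1-\kappa_t(\theta)|$. Lemma 2 and the smoothing bound give
$$\|\mathcal R(\pi)-\hat{\mathcal R}(\pi)\|_\infty\le\frac{20g^2+2g+1/2}{h}\le\varepsilon.$$

Lemma 3 bounds the number of states, which we enumerate by forward search. Each function $w_e$ is a table with at most $(N+1)^g$ entries. Its nonzero entries are powers of the rational number $e^\delta=1+1/h$, with polynomially bounded exponents. The numbers $e^{\bar\Lambda_j}$ likewise have polynomial bit length. Hence, every update and reward is computable in polynomial time. ■

**Proof of Corollary 1:** For (a), divide NMB by $1+\lambda$ to obtain $xq-(1-x)c$, where $x=\lambda/(1+\lambda)$. Solve the MDP by backward induction on a grid of $x\in[0,1]$ with mesh at most $\varepsilon$. Each resulting controller loses at most $2\varepsilon$ at its own grid point. The slopes $q+c$ lie in $[0,2]$, so using the nearest grid point adds at most $\varepsilon$.

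For (b), solve the occupancy-measure linear program of the MDP with every constraint relaxed by $\varepsilon$. By Theorem 1, every feasible policy of the original problem is feasible for this program, and its objective changes by at most $\varepsilon$. An optimal solution defines a randomized Markov policy on summaries, which is a controller. Applying Theorem 1 to that controller gives the claim. ■

### B.2 Lower Bounds

**Proof of Theorem 2:** We construct a fixed testing protocol that spreads the posterior over many short intervals. The controller must then recall which of each pair of adjacent intervals is more likely to contain the onset $\theta=\theta_1$. Notation is local to this proof.

*The model.* Let $u\ge2$ be even, let $R$ be a positive integer, and put $L=u^2$ and $n=RL$. A weak test has outcomes $\pm1$, with distributions $P_0$ before onset and $P_1$ from onset onward, where
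$$P_1(+1)=P_0(-1)=\frac{2^{1/u}}{1+2^{1/u}}.$$
Outcome $x$ has likelihood ratio $2^{x/u}$. We also write $P_0$ and $P_1$ for the corresponding product measures.

An *attempt* consists of rounds $r=0,\dots,R-1$, each with $L$ weak tests. Let its outcomes be $x_1,x_2,\dots$, and set
$$X_i=x_1+\dots+x_i,\qquad y_r=\lfloor X_{rL}/u\rfloor.$$
The attempt stops before round $r$ if the total variation of $y_0,\dots,y_r$ exceeds $24R$. Otherwise, the clock advances by $2^{24R+y_r}$ steps before each test in that round. *Block $i$* is the set of clock values entered immediately before test $i$. Call $x\in\{\pm1\}^n$ *regular* if it causes no early stop.

An attempt lasts at most $W=n2^{48R}$ clock steps. Let $\theta$ be uniform on $\{1,\dots,2W\}$. Each attempt is followed by an exact test.

- If that test is negative and the clock is at most $W$, a new attempt begins.
- If it is positive and the attempt was completed, the decision phase begins.
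- In all other cases, the process ends with no reward.

In the decision phase, for each odd $i<n$ in turn, the controller chooses block $i$ or block $i+1$ of the last attempt. It earns one if the chosen block contains $\theta$. It receives no further observations.

The observed state holds the clock, the start of the attempt, counters, the current $X_i$, and the sequence of $y_r$ values so far. The variation limit allows $2^{O(R)}$ such sequences. Hence, the model has size $N=2^{O(R)}u^{O(1)}$, and we take $N>2W$.

*The posterior.* Let $q_a$ be the probability that an attempt starts at clock $a$ when onset never occurs. In that case, attempts are independent and identically distributed, and their total length exceeds $W$. Since $\mathbb E_0\,2^{X_i/u}=1$, each has expected length at most $n2^{24R}$. Wald's identity gives
$$\sum_aq_a\ge\frac{W}{n2^{24R}}.\tag{8}$$

Let $x$ be regular, and let block $i$ belong to round $r$. The probability of reaching the decision phase with start $a$, outcomes $x$, and $\theta$ in block $i$ is
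$$q_a\frac{2^{24R+y_r}}{2W}P_0(x_1,\dots,x_{i-1})P_1(x_i,\dots,x_n)=\frac{q_a2^{24R}}{2W}P_1(x)\,\omega_i,\qquad \omega_i=2^{y_r-X_{i-1}/u}.\tag{9}$$
For odd $i$, blocks $i$ and $i+1$ are in the same round, so $\omega_{i+1}=\omega_i2^{-x_i/u}$. The optimal policy therefore chooses block $i$ exactly when $x_i=+1$. A wrong choice loses weight
$$|\omega_i-\omega_{i+1}|\ge\omega_i/(2u).$$

*Typical outcomes.* Under $P_1$, a sum of at most $L$ outcomes has mean in $[0,0.35u]$ and variance at most $u^2$. Thus $\mathbb E_1|y_r-y_{r-1}|\le2.35$. By Markov's inequality, $x$ is regular with probability at least $0.9$.

Call an odd index $i$ in round $r$ *light* if $X_{i-1}-X_{rL}>11u$. By Chebyshev's inequality, each is light with probability at most $1/100$. So, with probability at least $0.9$, fewer than $n/20$ indices are light. Every other odd index has $\omega_i\ge2^{-12}$.

*Memory.* No observed state is visited twice. We may therefore fix a controller's random choices in advance, separately for each observed state, and assume that it is deterministic. If it has $Q$ states, it can produce at most $QN$ vectors of answers. This is because its memory and the observed state at the start of the decision phase determine all answers.

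Under $P_1$, the $n/2$ entries of a fixed answer vector are independently wrong, each with probability at least $3/8$. By Hoeffding's inequality, fewer than $n/8$ are wrong with probability at most $e^{-n/64}$.

Suppose that $QN\le e^{n/64}/10$. Then, with $P_1$-probability at least $0.7$, the sequence $x$ is regular, fewer than $n/20$ indices are light, and every available answer vector has at least $n/8$ errors. By Eqs. 8 and 9, the controller loses at least
$$\frac1{2n}\cdot0.7\cdot\Big(\frac n8-\frac n{20}\Big)\cdot\frac{2^{-12}}{2u}>\frac{2^{-19}}u.$$

Choose $u$ as the largest even integer not exceeding $2^{-19}/\varepsilon$. Any controller within $\varepsilon$ of the maximum then has
$$Q>\frac{e^{Ru^2/64}}{10N}.$$
For $R\ge\log u$, we have $\log N=O(R)$ with an absolute constant. For sufficiently small $\varepsilon$, this gives $Q\ge N^{c/\varepsilon^2}$ for all such $R$. ■

**Proof of Proposition 1:** We use the following consequence of Alimonti and Kann (2000) and Arora et al. (1998). For some $\alpha>0$, given a cubic graph with edge set $E$ and an integer $K\ge|E|/3$, it is NP-hard to distinguish two cases: some vertex cover has size at most $K$, or every vertex cover has size above $(1+\alpha)K$. In the second case, any $K$ vertices leave more than $\alpha|E|/3$ edges uncovered.

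In all three reductions, the vertices are $1,\dots,n$, and the hidden history encodes a uniformly random edge $\{v,v'\}$ with $v<v'$. Testing ends at the first positive result, which leads to a final reward of one. A deterministic policy is therefore a schedule of tests.

(a) Let $\theta=(v,v+1,v',v'+1)$. Allow at most $K$ tests at clock values $1,\dots,n$. A test is positive exactly in stages 1 and 3, that is, exactly at clock values $v$ and $v'$. The value of a schedule is the fraction of edges it covers. The two cases thus differ in value by at least $\alpha/3$.

(b) Let the stage at clock $k\le n$ be $2k+\mathbb 1[k\in\{v,v'\}]$, which is nondecreasing in $k$. The test offered at clock $k$ is positive exactly when the stage is at least $2k+1$. Assumption 1 holds, and schedules have the same values as in (a).

(c) Let $\theta=(2v,2v')$ and $\beta=1-1/n$. In stage $i$, a test is negative with probability $\beta^i$, so Assumption 1 holds. For each vertex $z$, exactly one test must be performed, at clock $2z-1+x_z$ with $x_z\in\{0,1\}$. The observed state enforces $\sum_zx_z=n-K$. If all tests are negative, the reward is $1-\beta^{v+v'}$.

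Given the edge, all tests are negative with probability $\beta^{2n-v-v'+x_v+x_{v'}}$. The value of the schedule is therefore
$$1-\frac{\beta^{2n}}{|E|}\sum_{\{v,v'\}\in E}\Big(1-\frac{x_v+x_{v'}}n+\frac{x_vx_{v'}}{n^2}\Big).$$
The sum of the linear terms is fixed because the graph is cubic. The quadratic terms all vanish exactly when $\{z:x_z=0\}$ is a vertex cover of size $K$. Otherwise, the value is lower by at least $1/(16n^2|E|)$. An algorithm polynomial in $1/\varepsilon$ would distinguish these cases. ■
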